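# Detecting Critical Stars on Graphs: An Integrality Gap Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of deleting stars of any size from an $n$-node graph, within a budget, so as to minimize the number of connected node pairs or the size of the largest component. We determine the strength of the $\mathcal T$-path relaxation of Walteros, Veremyev, Pardalos, and Pasiliao, measured by the factor by which the budget must grow before an integer solution comes within $1+\varepsilon$ of the linear programming bound, for fixed $\varepsilon>0$. For unit costs and any graph class closed under topological minors, this factor is $\Theta(1)$ if the class excludes a minor, $\Theta(\log n)$ if it excludes no minor but omits some graph, and $n^{1/2+o(1)}$ for the class of all graphs. With arbitrary nonnegative hub and leaf costs, it is $O(\log n)$ for a fixed excluded minor and $O(\log^3 n)$ for a fixed excluded topological minor. The first of these two bounds is optimal up to a factor $O(\log\log n)$, already for treewidth five. All upper bounds are attained by polynomial-time algorithms. In contrast, the ordinary path relaxation loses a factor $\Omega(\sqrt n)$ on outerplanar graphs, and on general graphs no polynomial-time algorithm attains a polylogarithmic factor unless NP has quasi-polynomial algorithms.

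**Keywords** critical stars; network interdiction; integrality gap; bicriteria approximation; excluded minors.

## 1 Introduction and Motivation

Let $G=(V,E)$ be a simple graph with $n\ge2$ nodes. For $X\subseteq V$, the set $N[X]$ consists of $X$ and all neighbors of its nodes. A *star* consists of a hub $u$ and any set of neighbors of $u$, called its leaves. It is *maximal* if its node set is $N[u]$. A path may be a single node, and we identify a path with its node set when convenient. A graph is a *topological minor* of $G$ if $G$ contains a subdivision of it. Excluding a topological minor is a weaker restriction than excluding a minor, and it also covers all graphs of bounded degree. For a vector $Z$ indexed by $V$, we write $Z(X)=\sum_{u\in X}Z_u$.

Walteros, Veremyev, Pardalos, and Pasiliao [19] model failures that spread from a node to its neighbors as the deletion of *critical stars*. They give two linear descriptions of residual connectivity. The ordinary path constraints count a star once for each node it shares with a path. The $\mathcal T$-path constraints count it only once. In their experiments, which use stars with at most two leaves, the second description improves the bound moderately. They prove that no approximation is possible under a strict budget unless P = NP, and they propose approximate methods as future work. This leaves two basic questions: how far can the relaxation be from the truth, and when does it lead to provably good solutions?

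For the deletion of individual nodes, such questions belong to the theory of approximate max-flow min-cut theorems. Region growing [8] underlies bicriteria algorithms for both connectivity measures [7, 15]. The decomposition of Klein, Plotkin, and Rao [11] replaces logarithmic losses by constants when a minor is excluded.

For larger structures, Korchemna et al. [13] round fractional separators covered by cliques from a given list with loss $O(\log^2n)$. Their approach has been extended to other families [5, 6] whose members meet the relevant paths in few nodes. Stars do not have this property. Once its hub has been deleted by another star, a star can meet a path at many distant places without offering a shortcut between them. It then behaves like a label in the label cut problem, whose path relaxations have polynomial gaps [20].

A related line of work concerns induced and coarse versions of Menger's theorem on sparse graphs [2, 9, 18]. For example, Liu [18] shows that a graph excluding a fixed minor has either $k$ far-apart paths between two node sets, or a number of balls depending on $k$ that meet all paths between them. These results concern two terminal sets and have no deletion costs. We are not aware of an earlier approximation guarantee for critical stars under either connectivity measure.

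Our contributions are as follows. (1) For unit costs, we determine the integrality gap of the $\mathcal T$-path relaxation on every class closed under topological minors, up to constants on proper classes and logarithmic factors on all graphs. In particular, we obtain a constant-factor bicriteria algorithm on planar and minor-free graphs. (2) For nonnegative hub and leaf costs, we obtain polylogarithmic guarantees whenever a fixed topological minor is excluded. We also show that costs force a nearly logarithmic gap at bounded treewidth. (3) We show that the ordinary path constraints have a polynomial gap even on outerplanar graphs, where the gap of the $\mathcal T$-path constraints is constant. (4) We show that, under a standard complexity assumption, any polylogarithmic guarantee requires a restriction on the graph.

## 2 Problem Definition

Let $\mathcal T$ be the set of all stars of $G$. A star $T$ with hub $u$ costs
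$$c(T)=c_u+\sum_{v\text{ a leaf of }T}c_{uv},$$
where all $c_u$ and $c_{uv}$ are nonnegative rationals. We put $c_{uu}=0$. This is the cost model of [19, Section 7.2] when no discount exceeds the cost of its leaf and star sizes are unrestricted. In the *cardinality version*, $c_u=1$ and $c_{uv}=0$.

For $\mathcal K\subseteq\mathcal T$, let $V(\mathcal K)$ be the set of nodes of its stars. Let $f(\mathcal K)$ be either the number of connected node pairs (CNP) or the size of the largest component (LC) of $G-V(\mathcal K)$. **Every result below holds for both measures.** We write
$$\mathrm{OPT}(b)=\min\Big\{f(\mathcal K):\sum_{T\in\mathcal K}c(T)\le b\Big\}.$$
The input budget $b$ is a positive integer. An *$(\alpha,\beta)$-solution* is a set $\mathcal K$ of cost at most $\alpha b$ with $f(\mathcal K)\le\beta\,\mathrm{OPT}(b)$.

We allow stars to overlap. They can be made disjoint, with the same union and no greater cost, by merging stars with a common hub and discarding redundant leaves.

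## 3 Computational Complexity

For the LC measure, $\mathrm{OPT}(b)=0$ in the cardinality version exactly when $G$ has a dominating set of size at most $b$. Hence, unless P = NP, some increase of the budget is unavoidable even on planar graphs. On general graphs the increase must be large. Recall that a graph is *3-degenerate* if each nonempty subgraph has a node of degree at most three.

**Theorem 1** *Fix $\beta\ge1$ and $0<\eta<1$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\mathrm{polylog}\,n})$, no polynomial-time algorithm finds a $(2^{\log^{1-\eta}n},\beta)$-solution of the cardinality version, even on 3-degenerate graphs.*

The reduction is from Min-Rep [14]. This proof, and all others omitted from the main text, appear in Appendix A.

## 4 Linear Formulations

### 4.1 Path and $\mathcal T$-Path Constraints

The relaxation of [19] has nonnegative variables $z_T$ for $T\in\mathcal T$ and $y_{ij}=y_{ji}$ for $i,j\in V$. Its constraints are
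$$\sum_{T}c(T)z_T\le b, \tag{1}$$
$$x_i=\sum_{T\ni i}z_T\le1,\qquad y_{ii}=1-x_i,\qquad i\in V, \tag{2}$$
$$\sum_{T:\,V(T)\cap P\ne\emptyset}z_T+y_{ij}\ge1,\qquad P\text{ an }i\text{–}j\text{ path}. \tag{3}$$
It minimizes $\sum_{i<j}y_{ij}$ for CNP and $\max_i\sum_jy_{ij}$ for LC. We denote its value by $\mathrm{LP}(b)$, so $\mathrm{LP}(b)\le\mathrm{OPT}(b)$. The ordinary path relaxation replaces (3) by
$$\sum_{k\in P}x_k+y_{ij}\ge1,\qquad P\text{ an }i\text{–}j\text{ path}. \tag{4}$$

### 4.2 Strength of the Relaxations

In the following theorems, $h\ge3$ is an integer and $0<\varepsilon\le1$ is rational.

**Theorem 2** *For the cardinality version, one can find, in time polynomial in the input size and $1/\varepsilon$, a set $\mathcal K$ of at most $\alpha b$ stars with $f(\mathcal K)\le(1+\varepsilon)\mathrm{LP}(b)$, where*

- *(a) $\alpha=h^{O(1)}/\varepsilon$ if $G$ has no $K_h$ minor;*
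- *(b) $\alpha=h^{O(1)}\log n/\varepsilon$ if $G$ has no $K_h$ topological minor;*
- *(c) $\alpha=O(\sqrt n\log n/\varepsilon)$ for every $G$.*

**Theorem 3** *For fixed $h$ and arbitrary nonnegative hub and leaf costs, one can find, in time polynomial in the input size and $1/\varepsilon$, a set $\mathcal K$ of cost at most $\alpha b$ with $f(\mathcal K)\le(1+\varepsilon)\mathrm{LP}(b)$, where*

- *(a) $\alpha=h^{O(1)}\log n/\varepsilon$ if $G$ has no $K_h$ minor;*
- *(b) $\alpha=h^{O(1)}\log^3n/\varepsilon$ if $G$ has no $K_h$ topological minor.*

Both algorithms are deterministic and return $(\alpha,1+\varepsilon)$-solutions. The following lower bounds allow any constant loss in the objective.

**Theorem 4** *For every fixed $\beta\ge1$, there are arbitrarily large instances with $\mathrm{OPT}(\alpha b)>\beta\,\mathrm{LP}(b)$ in each of the following cases:*

- *(a) the cardinality version on cubic graphs, with $\alpha=\Omega(\log n)$;*
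- *(b) the cardinality version on 3-degenerate graphs, with $\alpha=\Omega(\sqrt n/\log n)$;*
- *(c) general hub costs and zero leaf costs on graphs of treewidth at most five, with $\alpha=\Omega(\log n/\log\log n)$;*
- *(d) the cardinality version on outerplanar graphs, with $\alpha=\Omega(\sqrt n)$, if (3) is replaced by (4).*

Fix $\beta>1$. For a graph class $\mathcal C$, let $\alpha_{\mathcal C}(n)$ be the least $\alpha\ge1$ such that $\mathrm{OPT}(\alpha b)\le\beta\,\mathrm{LP}(b)$ for all cardinality instances on graphs in $\mathcal C$ with at most $n$ nodes.

**Corollary 1** *If $\mathcal C$ is closed under topological minors, then*
$$\alpha_{\mathcal C}(n)=\begin{cases}\Theta(1)&\text{if }\mathcal C\text{ excludes a minor},\\ \Theta(\log n)&\text{if }\mathcal C\text{ excludes no minor but omits some graph},\\ n^{1/2+o(1)}&\text{if }\mathcal C\text{ contains all graphs}.\end{cases}$$

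*Proof.* If $\mathcal C$ omits a graph, it excludes some $K_h$ as a topological minor. If it excludes no minor, it contains all cubic graphs, because a cubic minor is also a topological minor. Now apply Theorems 2 and 4(a,b). The instances built for these two lower bounds come in sizes whose consecutive ratios are bounded. □

## 5 Solution Strategy

### 5.1 Separating the Constraints

We do not separate (3) exactly. We first aggregate the star variables by hub. A *plan* consists of numbers $0\le\zeta_{uv}\le Z_u\le1$, for $u\in V$ and $v\in N[u]$. Here $Z_u$ is the extent to which $u$ is used as a hub, and $\zeta_{uv}$ is the extent to which its star deletes $v$. The cost of the plan is $\sum_uc_uZ_u+\sum_{u,v}c_{uv}\zeta_{uv}$. For $X,F\subseteq V$, define
$$\xi_F(X)=\sum_{u\notin F}\min\Big\{Z_u,\sum_{v\in X\cap N[u]}\zeta_{uv}\Big\},\qquad \xi(X)=\xi_\emptyset(X). \tag{5}$$
We call $\xi(X)$ the *exposure* of $X$. Each $\xi_F$ is monotone and subadditive, and $\xi(X)\le Z(N[X])$.

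An *$\eta$-rounding* of a plan is a set $\mathcal K$ of stars together with certain paths. For all nodes $i,j$ in the same component of $G-V(\mathcal K)$, including $i=j$, it supplies an $i$–$j$ path of $G$ with exposure at most $\eta$. These paths either certify the quality of $\mathcal K$ or reveal a violated constraint, as in the round-or-cut method of Carr et al. [4].

**Lemma 1** *Suppose that every plan of cost at most $b$ has an $(\varepsilon/4)$-rounding of cost at most $\alpha b$, computable in polynomial time. Then a set $\mathcal K$ of cost at most $\alpha b$ with $f(\mathcal K)\le(1+\varepsilon)\mathrm{LP}(b)$ can be found in time polynomial in the input size and $1/\varepsilon$.*

### 5.2 Identifying Shared Hubs

One hub may touch many disjoint paths, so its weight cannot be charged to all of them. The next lemma shows that this difficulty disappears once each path disregards a bounded number of hubs.

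**Lemma 2** *There are positive integers $p=4h$ and $q=O(h^5)$ with the following property. Suppose that $G$ has no $K_h$ topological minor, and let $\mathcal Q$ be a family of disjoint connected node sets. In polynomial time one can choose sets $\Pi(Q)\subseteq N[Q]$ of size at most $p$, for $Q\in\mathcal Q$, so that each node lies in $N[Q]\setminus\Pi(Q)$ for at most $q$ members $Q$.*

The lemma already yields a max-flow min-cut theorem for stars between two terminal sets. The argument combines threshold rounding, as used for domination in [1], with the idea of applying a density bound to the paths in Menger's theorem, as in [9].

**Proposition 1** *Suppose that $G$ has no $K_h$ topological minor. Let $A,B\subseteq V$, and let $Z\ge0$ satisfy $Z(N[P])\ge1$ for every $A$–$B$ path $P$. Then at most $2(p+q)Z(V)$ stars suffice to meet all $A$–$B$ paths.*

*Proof.* Delete the maximal stars at the at most $2pZ(V)$ hubs with $Z_u\ge1/(2p)$. Apply Lemma 2 to any family of disjoint surviving $A$–$B$ paths. For each of them, all hubs in $N[P]$ have weight below $1/(2p)$, so $Z(N[P]\setminus\Pi(P))\ge1/2$. The family therefore has at most $2qZ(V)$ members. By Menger's theorem, that many single nodes meet all surviving $A$–$B$ paths. □

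### 5.3 Decomposing the Graph

Exposure is not additive along a path, so it does not define ordinary shortest-path distances. We work with a collection of paths known to have small exposure.

Let $G'$ be an induced subgraph of $G$. A *patch system* for $G'$ is a set of paths of $G$, called *patches*, that is closed under subpaths and contains every node and edge of $G'$. Two nodes are *near* if some patch contains both. Their *patch distance* is their distance in the graph of near pairs. The *patch diameter* of a set is the largest patch distance between two of its nodes.

A *move* names two node sets $A,B$ in the current graph such that no node of $A$ is near a node of $B$ in the same component. An opponent then deletes any node set that meets all $A$–$B$ paths of the current graph.

**Lemma 3** *Starting from $G'$, one can compute moves in polynomial time that, against every opponent, leave components of patch diameter at most*

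- *(a) $33h^2$ after $h$ moves, if $G$ has no $K_h$ minor;*
- *(b) $O(\log n)$ after $O(\log n)$ moves, for every $G$.*

Part (a) adapts the argument of [11]; see [16] for a related extension to intersection graphs of connected sets. Part (b) uses the decomposition of [17]. The next lemma is a form of region growing [8] in which volume is measured by disjoint paths.

**Lemma 4** *In polynomial time one can find $S\subseteq V(G')$ and at least $|S|$ disjoint paths of $G'$, each with ends that are not near, such that every component of $G'-S$ has patch diameter $O(\log n)$.*

To prove Theorem 2, we use minimum node cuts and charge them to the disjoint paths given by Menger's theorem. If one of these paths has small exposure, it becomes a new patch and we start again. Otherwise, for parts (a) and (b), Lemma 2 bounds their number.

## 6 Further Enhancements: General Costs

With general costs, a small node cut can be expensive, so counting disjoint paths is no longer enough. We instead apply Lemma 2 at logarithmically many scales. This requires a distance function that can disregard $p$ hubs at a time.

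For $i,j\in V$ and $F\subseteq V$ with $|F|\le p$, let $d(i,j;F)$ be the least bound derivable from the rules
$$d(i,j;F)\le\xi_F(\{i,j\})\quad\text{if }i=j\text{ or }\{i,j\}\in E, \tag{6}$$
$$d(i,j;F)\le d(i,k;F)+d(k,j;F), \tag{7}$$
$$d(i,j;F)\le d(i,j;F')+Z(F'\setminus F)\quad\text{if }|F'|\le p. \tag{8}$$
The value is infinite if no bound is derivable. Knuth's extension of Dijkstra's algorithm [12] computes all these values with $n^{O(p)}$ arithmetic operations.

Every finite value comes with a *witness*, which is an $i$–$j$ path $P$ satisfying $\xi_F(P)\le d(i,j;F)$. For (6), take the node or edge. For (7), take a path in the union of the two witnesses. For (8), keep the witness and use $\xi_F\le\xi_{F'}+Z(F'\setminus F)$.

**Lemma 5** *Suppose that $G$ has no $K_h$ topological minor. Let $\gamma>0$, and consider a plan of cost at most $b$ in which every positive $\zeta_{uv}$ is at least $\gamma/n^2$. Let $A,B$ be node sets of an induced subgraph $G'$, with $d(s,t;\emptyset)\ge\gamma$ whenever $s\in A$ and $t\in B$ lie in the same component of $G'$. For fixed $h$, one can find in polynomial time stars of total cost $O(pq\,b\log n/\gamma)$ that meet every $A$–$B$ path of $G'$.*

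Theorem 3 follows by using Lemma 5 to answer the moves of Lemma 3.

## 7 Concluding Remarks

For unit costs, the $\mathcal T$-path constraints give critical stars the guarantees familiar from the deletion of individual nodes, provided that a topological minor is excluded. Among classes closed under topological minors, this condition is also necessary. Bounded degeneracy does not suffice, and the ordinary path constraints do not suffice even on outerplanar graphs.

Our constants are large, and we make no claim about practical running times. For general costs, it remains open to close the $\log\log n$ gap on minor-free graphs, to find the correct power of $\log n$ in Theorem 3(b), and to decide whether the gap is constant on planar graphs.

# Appendix

## A Mathematical Proofs

### A.1 Auxiliary Results

**Proof of Lemma 1.** Put $\eta=\varepsilon/4$. For $r\ge0$, let $\Omega_r$ consist of the triples $(Z,\zeta,y)$ such that $(Z,\zeta)$ is a plan of cost at most $b$, all $y_{ij}$ lie in $[0,1]$, the objective value of $y$ is at most $r$, and
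$$\xi(P)+y_{ij}\ge1\quad\text{for every }i\text{–}j\text{ path }P,\text{ including }i=j. \tag{9}$$
Each condition (9) is a family of linear inequalities with $0/1$ coefficients, one for each choice of terms from the minima in (5).

The polytope $\Omega_r$ is nonempty for $r\ge\mathrm{LP}(b)$. To see this, take an optimal solution of (1)–(3) with $y\le1$. Let $Z_u$ be the total weight of the stars with hub $u$, and let $\zeta_{uv}$ be the weight of those that contain $v$. This plan has the same cost, and the sum in (3) is at most $\xi(P)$.

For $r=0,\eta,2\eta,\dots$, run the ellipsoid method [10] on $\Omega_r$. At each query point, first check the constraints other than (9). If they hold, compute an $\eta$-rounding $\mathcal K$ and test (9) on the paths it supplies. A failed test gives a separating inequality. If all tests pass, then $y_{ij}\ge1-\eta$ for all $i,j$ in the same residual component. Thus $(1-\eta)f(\mathcal K)\le r$ for either measure, and we stop.

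A run that does not stop in this way proves that $\Omega_r$ is empty. Hence we stop with $r\le\mathrm{LP}(b)+\eta$. If $f(\mathcal K)=0$, we are done. Otherwise $f(\mathcal K)\ge1$, so $(1-2\eta)f(\mathcal K)\le\mathrm{LP}(b)$. Finally, $1/(1-2\eta)\le1+\varepsilon$. □

**Proof of Lemma 2.** By [3], there is an integer $a=O(h^2)$ such that every simple graph on $k$ nodes with no $K_h$ topological minor has at most $ak$ edges. For $U\subseteq V$ and $\mathcal Q'\subseteq\mathcal Q$, let $e(U,\mathcal Q')$ count the pairs $(u,Q)\in U\times\mathcal Q'$ with $u\in N[Q]$.

**Claim 1** *If $U$ avoids all members of $\mathcal Q'$, then $e(U,\mathcal Q')\le h|\mathcal Q'|+ha(a+1)|U|$.*

*Proof.* For each $Q\in\mathcal Q'$, take a rooted spanning tree of $G[Q]$. Attach each node of $U\cap N[Q]$ to it as a leaf, using one edge of $G$, and call these leaves *tokens*. While a tree has at least $h$ tokens, choose a deepest node whose subtree has at least $h$ tokens, and cut off that subtree. Call the subtree a *group* and its root the *top*. Fewer than $h$ tokens remain in each tree. Within a group, each child of the top has fewer than $h$ tokens in its subtree. Distinct groups share no node outside $U$.

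Let $g$ be the number of groups. Build a simple graph $J$ on $U$ by processing the groups in turn, maintaining a subdivision of $J$ in $G$. Since $J$ contains no $K_h$, two tokens of the current group are not yet adjacent in $J$. Join them, and represent the new edge by their path in the group. This gives $g=|E(J)|\le a|U|$.

Next build a graph $J'$ on $U$ and the tops. For each child of a top whose subtree contains a token, join the top to one such token. The corresponding tree paths are internally disjoint, and the tokens of a tree are distinct nodes. So $J'$ is a simple topological minor of $G$, and it has at most $a(|U|+g)\le a(a+1)|U|$ edges. Each edge accounts for fewer than $h$ tokens. Adding the tokens outside groups proves the claim. □

Now let $U$ be arbitrary. At most $|U|$ of the counted pairs have $u\in Q$. Retain each member of $\mathcal Q'$ independently with probability $1/2$, and retain the nodes of $U$ that lie in no retained member. Every pair with $u\notin Q$ survives with probability at least $1/4$. Claim 1 therefore gives
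$$e(U,\mathcal Q')\le p|\mathcal Q'|+q|U|,\qquad p=4h,\quad q=4ha(a+1)+1.$$
This is Hall's condition for assigning each pair $(u,Q)$ either to $Q$, with capacity $p$, or to $u$, with capacity $q$. Compute such an assignment by bipartite matching. Let $\Pi(Q)$ consist of the nodes $u$ whose pair $(u,Q)$ is assigned to $Q$. □

**Proof of Lemma 3.** Let $\hat G$ be the union of the patches. It contains $G'$, and each of its edges is a patch.

*Part (a).* For each component $C$ of the current graph, we maintain a connected induced subgraph $C^+$ of $\hat G$ that contains every patch meeting $C$. Initially $C^+$ is the component of $\hat G$ containing $C$. The graphs $C^+$ may overlap.

Choose a root in $C^+$. Let $\lambda$ be the distance from this root when only patches inside $C^+$ are used. On each such patch, $\lambda$ varies by at most one. Put into $A$ the nodes of $C$ with $\lambda\equiv0\pmod4$, and into $B$ those with $\lambda\equiv2\pmod4$. Doing this for all $C$ gives a legal move.

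After the opponent's deletion, the values of $\lambda$ on a component $C'\subseteq C$ form an interval of integers that misses one of these two residues. They therefore lie in $\{a+1,a+2,a+3\}$ for some integer $a$. Let $(C')^+$ be the component containing $C'$ in the subgraph of $C^+$ induced by $a\le\lambda\le a+4$. It contains every patch meeting $C'$, as required.

After $h$ moves, each component lies in the last graph of a chain $G_0\supseteq\dots\supseteq G_h$. Here $G_{j+1}$ is a component of the subgraph of $G_j$ induced by $a_j\le\lambda_j\le a_j+4$.

**Claim 2** *The patch diameter of $G_h$ is at most $33h^2$.*

*Proof.* Suppose otherwise. Then $a_j\ge12$ for all $j<h$, since $a_j\le11$ would give patch diameter at most $30$. Because $G_h$ is connected and its edges are patches, it contains nodes $v_1,\dots,v_h$ at pairwise patch distance at least $33h$.

From a node of $G_j$ with $\lambda_j=k\ge1$, some patch in $G_j$ leads to a node with $\lambda_j=k-1$. All values on this patch are $k$ or $k-1$. Follow it to its first node of value $k-1$, and repeat from there. We call the resulting path to the root a *descent*. The function $\lambda_j$ never increases along a descent.

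For $j=h,h-1,\dots,0$, we construct disjoint connected sets $X_1,\dots,X_h,S_j,\dots,S_{h-1}$ in $G_j$ with three properties:

1. Each $X_i$ is adjacent to each of $S_j,\dots,S_{h-1}$.
2. Each node of $X_i$ is within patch distance $16(h-j)$ of $v_i$.
3. Some node $t_i\in X_i$ is at distance at least six from $S_j\cup\dots\cup S_{h-1}$ when only patches inside $G_j$ are used.

For $j=h$, take $X_i=\{v_i\}$. To pass from $j+1$ to $j$, put $S_j=\{v\in V(G_j):\lambda_j(v)\le a_j-12\}$. This set contains the root, is connected by descents, and avoids $G_{j+1}$. Extend $X_i$ along a descent from $t_i$, stopping just before $S_j$.

The extension uses at most 16 patches. Property 2 therefore holds, and it keeps the sets $X_i$ disjoint. The nodes of the extension with $\lambda_j\ge a_j$ form an initial segment, which lies in $G_{j+1}$ and uses at most five patches. By property 3, this segment avoids $S_{j+1},\dots,S_{h-1}$. The rest of the extension avoids $G_{j+1}$ altogether. Thus all sets are disjoint, and property 1 holds. Finally, choose the new $t_i$ on the extension with $\lambda_j(t_i)=a_j-6$. Inside $G_j$, it is at distance at least six from both $S_j$ and $G_{j+1}$, which gives property 3.

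At $j=0$ we obtain a $K_{h,h}$ minor, and hence a $K_h$ minor, a contradiction. □

*Part (b).* The nodes of any graph with at most $n$ nodes can be colored, in polynomial time, with $O(\log n)$ colors so that every monochromatic component has diameter $O(\log n)$ [17]. Apply this to the graph joining nodes at patch distance at most three.

Make one move for each color. Let $A$ contain the surviving nodes of that color, and let $B$ contain the surviving nodes that are near no node of that color. Afterwards, consider a component containing a node of $A$. Each of its nodes is near a node of this color. The colored nodes chosen for two adjacent nodes are at patch distance at most three, so they all lie in one monochromatic component. The patch diameter is thus $O(\log n)$. Later moves only shrink components, and every surviving node has some color. □

**Proof of Lemma 4.** Choose a node $v$ of the remaining graph, which is initially $G'$, and let $\lambda$ be the patch distance from $v$. For $t\ge1$, *ring $t$* consists of the remaining nodes with $3t-2\le\lambda\le3t$. Take a largest family of disjoint paths within this ring from $\lambda=3t-2$ to $\lambda=3t$, and let $m_t$ be its size. The ends of these paths are not near.

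Let $t$ be the first index with $m_t\le m_1+\dots+m_{t-1}$. Then $n\ge m_1+\dots+m_{t-1}\ge2^{t-1}-1$, so $t=O(\log n)$. By Menger's theorem, $m_t$ nodes of ring $t$ meet all paths crossing it. Add these nodes to $S$, delete them, and record the chosen paths of rings $1,\dots,t-1$.

Since $\lambda$ changes by at most one along an edge, every component that now contains a node with $\lambda\le3t-3$ has $\lambda<3t$ throughout. Set these components aside. They have patch diameter $O(\log n)$, and they contain $v$ and all newly recorded paths. Repeat until no node remains. The recorded paths are disjoint, and there are at least $|S|$ of them. □

**Proof of Lemma 5.** Set
$$H=\lceil2\log_2n\rceil,\qquad\delta=\frac1{4(3p+2)H},\qquad w_0=\gamma,\qquad w_{\ell+1}=\Big(\frac12-(3p+2)\delta\Big)w_\ell .$$
Then $w_\ell=\gamma2^{-\ell}(1-\frac1{2H})^\ell$, and so
$$\gamma2^{-\ell-1}\le w_\ell\le\gamma2^{-\ell}\qquad(0\le\ell\le H). \tag{10}$$

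*Construction of the cells.* At each level $\ell=0,\dots,H$, we build a family of disjoint connected node sets, called *cells*. A cell $Q$ has terminal sets $A_Q,B_Q\subseteq Q$, a set $F_Q$ of at most $p$ disregarded hubs, and a set $O_Q$ of open hubs. We maintain two invariants:

- (I1) Every $u\in N[Q]\setminus(F_Q\cup O_Q)$ has $Z_u<\delta w_\ell$.
- (I2) All $s\in A_Q$ and $t\in B_Q$ satisfy $d(s,t;F_Q)\ge w_\ell$.

The cells of level zero are the components of $G'$, with $A_Q=A\cap Q$, $B_Q=B\cap Q$, and $F_Q=\emptyset$. We open all hubs with $Z_u\ge\delta w_0$ once, and use this set as $O_Q$ for all these cells.

In a cell $Q$ of level $\ell$, *mark* each node $v$ with $\xi_{F_Q}(\{v\})\ge(p+1)\delta w_\ell$. If $\ell<H$, split the unmarked nodes into two sets. The set $L$ contains those $v$ with $d(s,v;F_Q)\le w_\ell/2$ for some $s\in A_Q$, and $R$ contains the others. Unmarked nodes of $A_Q$ lie in $L$ by (6), and those of $B_Q$ lie in $R$ by (I2). Let $\partial L$ be the set of nodes in $L$ with a neighbor in $R$, and define $\partial R$ symmetrically.

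The *left children* of $Q$ are the components $C$ of $G[L]$, with $A_C=A_Q\cap C$ and $B_C=\partial L\cap C$. The *right children* are the components $C$ of $G[R]$, with $A_C=\partial R\cap C$ and $B_C=B_Q\cap C$.

Apply Lemma 2 once to the family of all cells of level $\ell+1$. A child $C$ of $Q$ disregards $F_C=\Pi(C)\setminus O_Q$. It opens all hubs $u\in N[C]\setminus\Pi(C)$ with $Z_u\ge\delta w_{\ell+1}$, and $O_C$ consists of these hubs and $O_Q$.

**Claim 3** *Every child satisfies (I1) and (I2).*

*Proof.* Invariant (I1) follows from $\Pi(C)\subseteq F_C\cup O_C$ and the opening rule. For (I2), rule (6) shows that adjacent unmarked nodes $v,v'$ have $d(v,v';F_Q)\le\theta$, where $\theta=2(p+1)\delta w_\ell$.

If $s\in A_Q$ and $v\in\partial L$ has the neighbor $v'\in R$, then
$$w_\ell/2<d(s,v';F_Q)\le d(s,v;F_Q)+\theta.$$
If $v'\in\partial R$ and $t\in B_Q$, then a neighbor of $v'$ in $L$ gives some $s\in A_Q$ with
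$$w_\ell\le d(s,t;F_Q)\le w_\ell/2+\theta+d(v',t;F_Q).$$
Thus $d(s,t;F_Q)\ge w_\ell/2-\theta$ for all $s\in A_C$ and $t\in B_C$, for every child $C$. Moreover, $F_C\setminus F_Q\subseteq N[Q]\setminus(F_Q\cup O_Q)$, so (I1) gives $Z(F_C\setminus F_Q)\le p\delta w_\ell$. By (8),
$$d(s,t;F_C)\ge w_\ell/2-\theta-p\delta w_\ell=w_{\ell+1}.\qquad\square$$

*Deleting a marked node.* Apply Lemma 2 separately to the family of all single nodes, obtaining sets $\Pi_v$. For $u\in N[v]$, define the price $k_{uv}=c_{uv}$ if $u\in\Pi_v$, and $k_{uv}=c_{uv}+c_u$ otherwise. Each hub is in the second case for at most $q$ nodes $v$, so
$$\sum_{u,v}k_{uv}\zeta_{uv}\le qb. \tag{11}$$

Let $v$ be marked in a cell $Q$ of level $\ell$. Call $u\in N[v]$ *eligible* if $u\in O_Q$ or $u\notin\Pi_v$. Once the hubs in $O_Q$ have been paid for, an eligible hub can delete $v$ at price $k_{uv}$. By (I1), the ineligible hubs contribute at most $p\delta w_\ell$ to $\xi_{F_Q}(\{v\})$. The values $\zeta_{uv}$ of the eligible hubs therefore sum to at least $\delta w_\ell$. So the cheapest eligible hub has price at most
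$$\frac1{\delta w_\ell}\sum_uk_{uv}\zeta_{uv}. \tag{12}$$

*Selecting the stars.* Choose $\sigma\in\{\text{left},\text{right}\}^H$ uniformly at random. All cells of level zero are *active*. A cell of level $\ell\ge1$ is active if its parent is active and it lies on side $\sigma_\ell$. This happens with probability $2^{-\ell}$. Pay for all hubs that are open in active cells, and delete the marked nodes of active cells by their cheapest eligible hubs.

**Claim 4** *For every $\sigma$, the selected stars meet all $A$–$B$ paths of $G'$.*

*Proof.* A surviving $A_Q$–$B_Q$ path in an active cell $Q$ has no marked node. Below level $H$, its maximal initial segment in $L$ joins the terminal sets of a left child, and its maximal final segment in $R$ joins those of a right child. One of these children is active. By induction, a surviving $A$–$B$ path gives an unmarked $A_Q$–$B_Q$ path in a cell of level $H$.

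Each node $v$ of this path has $\xi_{F_Q}(\{v\})<w_H\le\gamma/n^2$. By the assumption on $\zeta$, all these values are zero. Rules (6) and (7) then give distance zero between the ends, contradicting (I2). □

It remains to bound the expected cost. Each node is marked in at most one cell. By (10)–(12), the expected total price of the deleted marked nodes is at most $2qb/(\delta\gamma)$.

For a hub $u$, let $\ell$ be the first level with $Z_u\ge\delta w_\ell$; if there is none, $u$ is never opened. The hub is not opened before level $\ell$, and it is opened at most $q$ times at each level. The probability of paying for it as an open hub is thus at most
$$q\sum_{j\ge\ell}2^{-j}\le\frac{4qw_\ell}\gamma\le\frac{4qZ_u}{\delta\gamma}.$$
The expected total cost is at most $6qb/(\delta\gamma)=O(pq\,b\log n/\gamma)$. There are at most $2n^2$ choices of $\sigma$, so we can try all of them. □

### A.2 Upper Bounds

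**Proof of Theorem 2.** By Lemma 1, it suffices to find an $\eta$-rounding, with $\eta=\varepsilon/4$, of any plan with $Z(V)\le b$. Let $D=33h^2$ in case (a). In cases (b) and (c), let $D=O(\log n)$ be the diameter bound of Lemma 4. Put $\gamma=\eta/D$.

In cases (a) and (b), delete the maximal stars at all hubs with $Z_u\ge\gamma/(4p)$. There are at most $4pb/\gamma$ of them.

**Claim 5** *Any family of disjoint surviving paths, each of exposure greater than $\gamma/2$, has at most $4qb/\gamma$ members.*

*Proof.* Apply Lemma 2 to the family. For each member $P$, all hubs in $N[P]$ have weight below $\gamma/(4p)$. Hence $Z(N[P]\setminus\Pi(P))\ge\xi(P)-\gamma/4>\gamma/4$. The left-hand sides sum to at most $qb$. □

Delete each surviving node of exposure greater than $\gamma/2$ as a star without leaves. By Claim 5, this uses at most $4qb/\gamma$ stars. Let $G'$ be the remaining graph, and take its nodes and edges as the initial patches. All patches have exposure at most $\gamma$.

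In case (a), run Lemma 3(a) and answer each move with a minimum node set meeting all $A$–$B$ paths. Menger's theorem provides equally many disjoint $A$–$B$ paths, whose ends are not near. In case (b), run Lemma 4.

If any path obtained in this way has exposure at most $\gamma$, add it and its subpaths to the patch system, and restart from $G'$. Each restart creates a new near pair, so there are at most $n^2$ restarts. In the last run, Claim 5 applies to each family of paths. That run deletes at most $4hqb/\gamma$ nodes in case (a), and at most $4qb/\gamma$ nodes in case (b). We use these nodes as stars without leaves.

Any two nodes in a residual component are joined by a chain of at most $D$ patches. The union of the chain contains a path between them of exposure at most $D\gamma=\eta$. Single surviving nodes also have exposure at most $\eta$. We have an $\eta$-rounding with $h^{O(1)}Db/\eta$ stars, which proves (a) and (b).

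For (c), put $\theta=\min\{\gamma/2,\eta/\sqrt n\}$. The weights $Z/\theta$ fractionally dominate the nodes of exposure at least $\theta$. The greedy set cover algorithm therefore deletes these nodes with at most $(1+\ln n)b/\theta$ stars. In the remaining graph $G'$, a path of exposure greater than $\gamma$ has more than $\gamma/\theta$ nodes. Thus at most $n\theta/\gamma\le D\sqrt n$ such paths can be disjoint. Proceed as in (b), with this bound in place of Claim 5. Since $b\ge1$, the total number of stars is $O(b\sqrt n\log n/\eta)$. □

**Proof of Theorem 3.** Again put $\eta=\varepsilon/4$ and take a plan of cost at most $b$. Replace each $\zeta_{uv}<\eta/(2n^2)$ by zero. This lowers any exposure by at most $\eta/2$, so it suffices to find an $(\eta/2)$-rounding of the new plan. Let $D$ be the diameter bound in the appropriate part of Lemma 3, and put $\gamma=\eta/(2D)$. Every positive $\zeta_{uv}$ is now at least $\gamma/n^2$.

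Let $W$ be the set of nodes of exposure greater than $\gamma/2$. The witness property gives $d(s,t;\emptyset)>\gamma/2$ for all $s,t\in W$. Apply Lemma 5 to $G$ with $A=B=W$ and parameter $\gamma/2$. Since single nodes are paths, this deletes all of $W$. Let $G'$ be the remaining graph.

Take as patches the nodes and edges of $G'$, the witnesses of all values $d(i,j;\emptyset)\le\gamma$, and their subpaths. All patches have exposure at most $\gamma$, and nodes that are not near have $d(i,j;\emptyset)>\gamma$. Hence Lemma 5 answers every move of Lemma 3 at cost $O(pq\,b\log n/\gamma)$.

The final components have patch diameter at most $D$, so we obtain an $(\eta/2)$-rounding. In case (a), there are $h$ moves and $D=33h^2$. In case (b), both the number of moves and $D$ are $O(\log n)$. Lemma 1 completes the proof. □

### A.3 Lower Bounds

Several constructions use a set $U$ of *switches* and one *master* node adjacent to all of them. Deleting the master's maximal star prevents paths from passing through switches.

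Given subsets $W_1,\dots,W_t$ of $U$, the corresponding *chain* has new *junction* nodes $j_0,\dots,j_t$. For each $s$ and each $u\in W_s$, it also has a *link* node adjacent to $j_{s-1}$, $j_s$, and $u$. A graph made of the master, the switches, and disjoint chains is 3-degenerate, since the links have degree three and their removal leaves a forest. We will use the following observation:

(∗) If no chosen hub lies in a chain, and none of its sets $W_s$ consists entirely of chosen hubs, then all its junctions survive in one component.

**Proof of Theorem 1.** An instance of Min-Rep is a bipartite graph whose sides are partitioned into groups. A *superedge* is a nonempty set consisting of all edges between two groups. A *cover* is a node set containing both ends of some edge in every superedge. Let $N$ be the number of nodes plus edges. Under the stated assumption, a minimum cover cannot be approximated within $2^{\log^{1-\eta'}N}$ in polynomial time, for any fixed $\eta'>0$ [14].

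Use the nodes of the instance as switches. For each superedge, list its edges as two-element sets, repeat the list $\mu$ times, and create $N+1$ chains for this sequence. Then $n=O(\mu N^2)$.

Given a cover of size $k$, delete the maximal stars at its switches and at the master. This cuts every repetition in every chain. So $\mathrm{OPT}(k+1)$ is $O(N)$ for LC and $O(\mu N^3)$ for CNP.

Conversely, take at most $N$ stars whose switch hubs do not form a cover. Some chain of an uncovered superedge contains no hub. By (∗), a residual component has at least $\mu$ nodes. If $\mu$ is a sufficiently large constant times $\beta N^3$, either measure then exceeds $\beta$ times the bound above.

Thus an $(\alpha,\beta)$-solution for $b=k+1$ either yields a cover or has more than $N$ stars. In the latter case, the set of all switches is a cover of size at most $\alpha(k+1)$. Trying all $k$ gives a $2\alpha$-approximation for Min-Rep. Since $n=N^{O(1)}$, the theorem follows with $\eta'=\eta/2$. □

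**Proof of Theorem 4.** We describe fractional solutions by weights in $[0,1]$ on maximal stars, and take the smallest feasible $y$. To satisfy (2), whenever a node has total weight above one, remove it as a leaf from suitable fractions of the stars until its total is exactly one. Constraints (3) and (4) then hold for all paths through that node and are unchanged for other paths. Throughout, $\mu$ is a sufficiently large integer depending only on $\beta$.

*Part (a).* This is the usual expander example. For some constant $\tau>0$ and all large even $n$, there are cubic graphs in which deleting at most $\tau n$ nodes always leaves a component of at least $n/2$ nodes. This also holds after deleting at most $\tau n/4$ stars.

Let $\ell=\lfloor\frac12\log_2n\rfloor$, give each maximal star weight $1/\ell$, and put $b=\lceil n/\ell\rceil$. A path with at least $\ell$ nodes meets weight at least one. So each $i$ has $y_{ij}>0$ for only $O(\sqrt n)$ nodes $j$. The fractional values are $O(\sqrt n)$ for LC and $O(n^{3/2})$ for CNP, whereas the integer values are $\Omega(n)$ and $\Omega(n^2)$.

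*Part (b).* We use a random construction, as is done for label cuts in [20]. For a large integer $w$, put $t=\lfloor2^w/w\rfloor$ and $L=wt$. Take $L$ switches and $L$ chains. For each chain, independently choose a uniformly random partition $W_1,\dots,W_t$ of the switches into sets of size $w$. Then $n=\Theta(L^2)$.

Fix a set $X$ of at most $L/4$ switches. A given chain has some $W_s\subseteq X$ with probability at most $t4^{-w}\le1/L$. The probability that this occurs in at least $L/2$ chains, for some $X$, is at most $2^L\cdot2^L\cdot L^{-L/2}<1$. Fix an outcome in which it does not.

By (∗), deleting at most $L/4$ stars leaves at least $L/4$ chains whose junctions remain connected. Each of these chains retains at least $3L/4$ links. The integer values are therefore $\Omega(L)$ for LC and $\Omega(L^3)$ for CNP.

Give the master weight one and each switch weight $\mu/t$, so that $b=1+\mu w$. Paths through the master or a switch meet weight at least one. So do paths that use at least $t/\mu$ links of a chain. Each $i$ thus has $y_{ij}>0$ for $O(L/\mu)$ nodes $j$. The fractional values are $O(L/\mu)$ and $O(L^3/\mu)$, and $(L/4)/b=\Omega(\sqrt n/\log n)$.

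*Part (c).* We define networks $M_\ell$ with terminals $s,t$. Each link node is adjacent to one switch and two other nodes, and buying a switch deletes its links. For now, paths may not pass through switches. Put $I_0=1$ and $I_{\ell+1}=(\ell+4)I_\ell$.

The network $M_0$ has one link between $s$ and $t$, with a switch of cost one. To build $M_{\ell+1}$, let $k=\ell+2$ and take new nodes $u_i,v_i$ for $1\le i\le k$. Place a separate copy of $M_\ell$ between each of the pairs
$$(s,u_i),\qquad(u_i,v_i),\qquad(v_i,t).$$
Add one switch of cost $2I_\ell$, whose links join $(s,v_1)$, $(u_k,t)$, and $(u_i,v_{i+1})$ for $1\le i<k$.

**Claim 6** *Separating $s$ from $t$ in $M_\ell$ by switches costs at least $I_\ell$. On the other hand, there are switch weights in $[0,1]$, of total cost at most $4I_\ell/(\ell+4)$, such that every $s$–$t$ path uses links of switches of total weight at least one.*

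*Proof.* Both statements hold for $\ell=0$. In $M_{\ell+1}$, suppose first that the new switch is bought. A copy must still be cut on each of the $k$ routes $s,u_i,v_i,t$, so the cost is at least $(k+2)I_\ell$. If the new switch is not bought, there are $k+2$ routes that share no copy:

- the $k-1$ routes $s,u_i,v_{i+1},t$;
- the two routes $s,u_k,t$ and $s,v_1,t$;
- the route $s,v_1,u_1,v_2,u_2,\dots,v_k,u_k,t$.

The cost is again at least $(k+2)I_\ell=I_{\ell+1}$.

For the fractional solution, assign potentials $0,i,i-1,k$ to $s,u_i,v_i,t$, respectively. Multiply the weights in each copy by the absolute potential difference of its terminals, divided by $k+2$. Give the new switch weight $2/(k+2)$.

A path using no new link follows a route $s,u_i,v_i,t$, whose multipliers sum to one. The new links join nodes of equal potential. Hence any other path collects at least $k/(k+2)$ in the copies and $2/(k+2)$ from the new switch. All multipliers together sum to $k$, so the cost is at most
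$$k\,\frac{4I_\ell}{\ell+4}+\frac{4I_\ell}{k+2}=\frac{4(\ell+3)}{(\ell+4)^2}\,I_{\ell+1}\le\frac{4I_{\ell+1}}{\ell+5}.\qquad\square$$

Let $m$ be the number of nodes of $M_\ell$, so $m=2^{O(\ell\log\ell)}$. Join $\mu$ copies of $M_\ell$ in series and attach $m$ pendant nodes to each of the $\mu+1$ terminals. Add a master of cost zero. Give every node other than the master and the switches hub cost $I_\ell$.

With a budget below $I_\ell$, no copy can be cut, so a component of at least $\mu m$ nodes remains. Fractionally, give the master weight one and use the weights of Claim 6 in each copy. A budget $b=O(\mu I_\ell/\ell)$ suffices. Nodes with an entire copy between them have $y_{ij}=0$. The fractional values are therefore $O(m)$ for LC and $O(\mu m^2)$ for CNP, against integer values $\Omega(\mu m)$ and $\Omega(\mu^2m^2)$. The ratio of the budgets is $\Omega(\ell)=\Omega(\log n/\log\log n)$.

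To bound the treewidth, consider one step of the recursion. Order its new links and its nodes $v_i,u_i$ as they occur on the last route in the proof of Claim 6. Form a path of bags, each containing two consecutive nodes of this order together with $s$, $t$, the new switch, and the master. The two terminals of every copy lie in a common bag, where its decomposition can be attached. All bags have at most six nodes, and neither series composition nor pendant nodes increase this number.

*Part (d).* Take $m$ disjoint paths with $m$ nodes each. For each path, add a switch adjacent to all its nodes, and add a master. The graph is outerplanar and $n=\Theta(m^2)$. Every star meets at most one of the paths, so deleting at most $m/2$ stars leaves at least $m/2$ paths intact. The integer values are $\Omega(m)$ for LC and $\Omega(m^3)$ for CNP.

Give the master weight one and each switch weight $\mu/m$, so that $b=\mu+1$. Then $x=1$ at the master and the switches, and $x=\mu/m$ elsewhere. Under (4), each $i$ has $y_{ij}>0$ for only $O(m/\mu)$ nodes $j$. The fractional values are $O(m/\mu)$ and $O(m^3/\mu)$, and $(m/2)/b=\Omega(\sqrt n)$. □
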